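# When Lookahead Hurts: A Sharp Discount Threshold for Imbalance Minimization in Overloaded Large-Batch Language Model Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) balance synchronized decode workers by minimizing discounted predicted imbalance over a short window. They prove a guarantee for a window of length zero and leave positive lookahead open. We determine how far that guarantee extends in their model of overloaded arrivals, bounded independent prompts, and geometric decode lengths. There are $G$ workers with $B$ slots each, $B$ is large, and the window is fixed, with forecasts renewed at every iteration. If the future receives less than a $1/G$ share of the objective's weight, long-run imbalance stays bounded as $B$ grows. If it receives more, imbalance has exact order $G\sqrt B$, even with perfect forecasts. On a two-point prompt distribution depending on $B$ and $G$, the policy is then worse than join-shortest-queue by a factor of order at least $\sqrt B/\log G$. We also analyze the two BalanceRoute heuristics. The prediction-free router has imbalance $O(G)$. For fixed $G$, two prompt sizes, and an overflow penalty above an explicit level, the lookahead router has imbalance $\Omega(\sqrt B)$.

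## 1 Introduction

A large language model is often served by workers that synchronize after every generated token. The workload of a worker is the number of cached tokens in its active requests, and the heaviest worker sets the pace. Requests grow while in service, finish at unknown times, and cannot be moved. The router can restore balance only through the prompts that it places in vacated slots.

Chen et al. (2026) measure the resulting loss by aggregate imbalance, the sum of the workers' shortfalls from the maximum load. Their policy $\mathrm{IO}_H$ minimizes predicted imbalance over the current iteration and the next $H$, with discount $\gamma$. For $H=0$ and large batches, they prove long-run imbalance $O(G)$, against $\Omega(G\sqrt{B\log G})$ for standard routing rules. They leave two questions open: whether positive lookahead has a provable benefit, and what can be guaranteed for the practical routers BR-0 and BR-H.

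One might expect exact forecasts to preserve the guarantee. A small example suggests otherwise. Take three workers, $H=1$, and $\gamma=1$, and suppose worker 1 is predicted to gain $y$ tokens on the others. Equal loads today cost $0+2y$ over the window. Holding worker 1 lower by $y$ costs $y+0$, so the optimizer prefers to create imbalance today. With large batches, however, tomorrow's admissions could have removed the predicted gap. The policy pays a real cost to avoid one that need never occur, and it faces the same choice at the next iteration.

We prove that this effect determines long-run performance. The results use the stochastic assumptions of Chen et al., a fixed window, and forecasts renewed at every iteration.

- **A sharp threshold.** Let $\omega$ be the share of weight on future iterations, and let $s$ bound the prompt size. Suppose $B$ is at least a large multiple of $s^2\log G$. For $\omega<1/G$, the known bound survives with an extra factor $1/(1-G\omega)$. For $\omega>1/G$, imbalance is $\Theta(G\sqrt B)$ for every fixed prompt distribution and every tie rule. The theorem covers exact and noisy forecasts. It also covers nondegenerate credits for the work that replaces departing requests.

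- **A reversal of the comparison.** Above the threshold and for a fixed prompt distribution, the advantage over join-shortest-queue has exact order $\sqrt{\log G}$, so the factor $\sqrt B$ is lost. With long prompts of nearly equal size, the advantage becomes a loss of order at least $\sqrt B/\log G$. On these instances $\mathrm{IO}_H$ is within a factor $O(\sqrt{\log G})$ of the *worst* admissible policy.

- **Bounds for the practical routers.** For large $B$, BR-0 has imbalance $O(G)$ without solving an integer program. For fixed $G$, two prompt sizes, and overflow penalty $\beta>1/\omega$, BR-H has imbalance $\Omega(\sqrt B)$.

### 1.1 Related Works

The closest work is Chen et al. (2026). We use their model, their stationary description of the baseline, and their idea of obtaining a drift inequality from a feasible comparator. Their argument needs completion events that are independent of the router's information, and an objective equal to the current cost. Lookahead removes both properties. Bu et al. (2026) introduce BR-0 and BR-H and evaluate them experimentally. We know of no earlier long-run bounds for these routers or for $\mathrm{IO}_H$ with $H\ge1$. Song et al. (2026) obtain Gaussian asymptotics for the maximum load when slots are refilled independently.

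Aggregate imbalance is the asymmetric tropical distance of Comăneci and Joswig (2024). The continuous relaxation of one $\mathrm{IO}_H$ decision is therefore a weighted tropical Fermat–Weber problem, as studied by Cox and Curiel (2023) and Comăneci (2023). That a sufficiently heavy point solves a Fermat–Weber problem is a familiar majority principle, and inequality (EC.7) below is an instance of it. Our contribution concerns the stochastic system in which each decision changes the data of the next problem.

Receding-horizon control with predictions is nearly optimal in linear quadratic problems (Yu et al. 2020). It can be far from optimal on adversarial load balancing inputs (Lin et al. 2012) and in constructed decision processes (Merlis 2026). Here it loses an unbounded factor to its own myopic version on independent random inputs.

Sections 2 and 3 define the model and the policy. Section 4 gives the threshold, and Section 5 treats the practical routers. Complete proofs follow the references.

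## 2 Service Process and Assignment Model

There are $G\ge2$ workers with $B$ slots each, all initially empty. Put $n=GB$. Request $i$ has a prompt size $S_i\sim F$ and a decode length $O_i$, all mutually independent. The law $F$ is supported on at least two points of $\{1,\dots,s\}$, and
$$\mathbb P(O_i=r)=pq^{r-1},\qquad r\ge1,\quad q=1-p\in(0,1).$$
A request admitted at iteration $x_i$ stays on one worker during iterations $x_i,\dots,x_i+O_i-1$. At iteration $k$ its age is $k-x_i$ and its workload is $S_i+k-x_i$.

A fixed sequence $A(k)$ counts the requests released by iteration $k$. They wait in a common pool. We impose the supply condition of Chen et al.,
$$\liminf_{k\to\infty}\frac{A(k)}k>\frac{np}{\rho},\qquad \rho=1-\max_t\mathbb P(S_i=t).\tag{1}$$

Before admission at iteration $k$, worker $g$ has surviving load $a_g$ and $c_g$ free slots. A policy must admit as many requests as possible, and it chooses both the requests and their workers. Let $L_g(k)$ be the load after admission. For $x\in\mathbb R^G$, write $I(x)=G\max_gx_g-\sum_gx_g$. The cost of policy $\pi$ is
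$$I(k)=I(L(k)),\qquad \overline I_K^\pi=\frac1K\sum_{k=1}^K\mathbb E[I(k)].$$

The baseline JSQ admits in arrival order and routes to a worker with the fewest active requests. We use two facts from Chen et al. (2026, Theorem 1 and Proposition EC.1). First,
$$\lim_{K\to\infty}\overline I_K^{\rm JSQ}=G\,\mathbb E\max_g\sum_{b=1}^B(\zeta_{g,b}-\mathbb E\zeta_{g,b}),\tag{2}$$
where the $\zeta_{g,b}$ are independent copies of $S_i+O_i-1$. Second, for fixed $p$ and $F$, this limit is $\Omega(G\sqrt{B\log G})$ when $B\to\infty$ and $\log G=o(B)$.

## 3 Short Lookahead Prediction and Optimization

### 3.1 Completion forecasts

Fix $H\ge1$. A request still active at age $a\ge1$ receives a forecast $\hat r_i^{(a)}\in\{1,\dots,H+1\}$ of its remaining length, including the current iteration. The value $H+1$ means that it outlasts the window.

The *record* of a request consists of its decode length and all its forecasts. Records are independent, identically distributed, and independent of the prompts. We assume
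$$\mathbb P(\hat r_i^{(a)}=j\mid O_i>a)=\nu_j>0\qquad(a\ge1,\ 1\le j\le H+1).$$
Exact forecasts, $\hat r_i^{(a)}=\min\{O_i-a,H+1\}$, satisfy this by memorylessness. So do exact forecasts that are replaced, with a fixed probability, by independent uniform values.

Let $\mathcal F_k$ be generated by all prompts, independent policy randomness, and the records of requests admitted before iteration $k$. A policy is *admissible* if its decision at $k$ is $\mathcal F_k$-measurable. By induction on $k$, the records of requests not yet admitted remain independent, with their original law, given $\mathcal F_k$.

### 3.2 Optimizing predicted imbalance

A newly admitted prompt $S$ is projected to have workload $S+h$ after $h$ iterations. A survivor with workload $W$ and forecast $\hat r$ is projected to have workload
$$W+h\quad(h<\hat r),\qquad\qquad f_{h-\hat r}\quad(h\ge\hat r).$$
The constants $f_0,\dots,f_{H-1}\in[0,s+H]$ credit the slot with replacement work. Chen et al. use $f\equiv0$. We allow other credits to show that the lower bound is not caused by this choice. We require, for some $\delta>0$,
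$$|t+1+h-f_0|\ge\delta s\qquad(t\in\operatorname{supp}F,\ 1\le h\le H).\tag{3}$$
For $f\equiv0$, this always holds with $\delta=\min(\operatorname{supp}F)/s$. It also holds for some $\delta$ whenever $f_0$ is not an integer.

Let $\widehat L(k+h)$ be the vector of projected worker loads. For $\gamma\in(0,1]$, policy $\mathrm{IO}_H$ selects a feasible assignment minimizing
$$\sum_{h=0}^Hw_h\,I\bigl(\widehat L(k+h)\bigr),\qquad w_h=\frac{\gamma^h}{1+\gamma+\dots+\gamma^H}.\tag{4}$$
Any admissible tie rule is allowed. The weight on the future is $\omega=1-w_0$.

## 4 Theory for $\mathrm{IO}_H$

Unless stated otherwise, $c$, $C$, and $C_0$ are positive constants depending only on $p,H,\gamma,\nu,\delta$. The first two may change from line to line. Put
$$\varepsilon=CGs^2e^{-cB/s^2},$$
with the constants supplied by Lemma EC.2. For fixed $s$, this tends to zero when $\log G=o(B)$.

**Theorem 1.** *Assume (1) and (3), and let $B\ge C_0s^2\log G$.*

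*(a) If $\omega<1/G$, then*
$$\limsup_{K\to\infty}\overline I_K^{\mathrm{IO}_H}\le\frac{(G-1)(s+\varepsilon)}{p\,(1-G\omega)}.$$

*(b) If $\omega>1/G$, then*
$$c\,Gs\sqrt B\le\liminf_{K\to\infty}\overline I_K^{\mathrm{IO}_H}\le\limsup_{K\to\infty}\overline I_K^{\mathrm{IO}_H}\le C\,Gs\sqrt B.$$

Part (a) has the form of the known bound for $\mathrm{IO}_0$, divided by $1-G\omega$. Its hypothesis is equivalent to $(G-1)(\gamma+\dots+\gamma^H)<1$. Thus every $\gamma\le1/G$ falls under (a), and every $\gamma>1/(G-1)$ falls under (b), whatever the window length. We do not classify the boundary $\omega=1/G$.

The cost in (b) grows with the *size* of the prompts, whereas the baseline cost (2) is unchanged when all prompts are shifted by a constant. This gives the following comparison.

**Corollary 1.** *Assume (1), (3), and $\omega>1/G$.*

*(a) Fix $F$, $f$, $p$, $H$, $\gamma$, and the forecast law. As $B\to\infty$ with $\log G=o(B)$, the lower and upper limits in $K$ of $\overline I_K^{\rm JSQ}/\overline I_K^{\mathrm{IO}_H}$ are both $\Theta(\sqrt{\log G})$.*

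*(b) Let $f\equiv0$, let $F$ be uniform on $\{s-1,s\}$, and let $B\ge C_0s^2\log G$. Then, with constants independent of $s$,*
$$\liminf_{K\to\infty}\frac{\overline I_K^{\mathrm{IO}_H}}{\overline I_K^{\rm JSQ}}\ge\frac{c\,s}{\sqrt{\log G}}.$$
*If $s=\lfloor\sqrt{B/(C_0\log G)}\rfloor\ge2$, this ratio is at least $c\sqrt B/\log G$. The long-run imbalance of $\mathrm{IO}_H$ is then at least $cGB/\sqrt{\log G}$, while that of every admissible policy is at most $CGB$.*

### 4.1 Proof mechanism and technical steps

**Admission order restores independence.** The router chooses prompts after seeing future completions, so these completions are not fresh randomness. A request's own record is nevertheless hidden until it is admitted. Revealing records in admission order gives martingales with fluctuations of order $s\sqrt B$.

**The optimizer nearly attains its unconstrained optimum.** Each worker has about $Bp$ vacancies, which gives the router a range of control of order $B$. A drift inequality shows that the objective exceeds its infimum over $\mathbb R^G$ by only $O(Gs)$ on average. This holds on both sides of the threshold.

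**Above the threshold, that optimum is unbalanced.** Suppose one worker is projected to lead at every future offset. Lowering it by one token costs one unit through total load and saves $G\omega$ units through the future maxima. The most recently admitted requests create such a lead, of order $s\sqrt B$, for a constant expected fraction of the workers.

## 5 The Two-Stage Routers

BalanceRoute fills slots sequentially. While more than $S_{\rm gr}$ slots are free, it takes a worker with the most free slots. It gives that worker a waiting prompt whose size $b$ maximizes
$$b-\beta\sum_{h=0}^Hw_h(b-m_{g,h})_+.\tag{5}$$
Here $m_{g,h}$ is the worker's shortfall from the largest projected load at offset $h$, updated after each admission. Survivors are projected as in Section 3 with $f\equiv0$, and new prompts are held constant over the window. A second stage fills the last $S_{\rm gr}$ or fewer slots. Our results hold for any admissible second stage.

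This rule is BR-H. The rule BR-0 is the case $H=0$, $\beta=G$.

**Theorem 2.** *Assume (1).*

*(a) If $Bp\ge(3+S_{\rm gr})s$, then*
$$\limsup_{K\to\infty}\overline I_K^{\text{BR-0}}\le(G-1)\bigl[(3+S_{\rm gr})s+\varepsilon/p\bigr].$$

*(b) Suppose $F$ has exactly two support points, $H\ge1$, and $\beta\omega>1$. Fix every parameter other than $B$, including $G$ and $S_{\rm gr}$. There is $c'>0$ such that, for all sufficiently large $B$,*
$$\liminf_{K\to\infty}\overline I_K^{\text{BR-H}}\ge c'\sqrt B.$$

For fixed $p$, $F$, and $S_{\rm gr}$, with $\log G=o(B)$, BR-0 therefore improves on JSQ by $\Omega(\sqrt{B\log G})$. This order was previously established for exact optimization. Under the hypotheses of (b), using exact forecasts through BR-H makes the router worse by a factor $\Omega(\sqrt B)$.

## 6 Conclusion

In the large-batch geometric model, the zero-lookahead guarantee extends to objectives that put less than $1/G$ of their weight on the future. It fails for those that put more. Accurate prediction does not prevent the failure, because the objective charges for gaps that later admissions can close.

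The main experimental settings of Chen et al., with $\gamma\in\{0.64,0.86\}$ and $G\ge4$, lie above the threshold. Our results do not conflict with the gains measured there. Those traces have prompts of thousands of tokens and decode lengths near one thousand, so they lie far outside the regime $B\ge C_0s^2\log G$. The results do show that a proof of benefit at such discounts must use a different scaling from the existing guarantee. We have not treated forecasts renewed only once per window, or decided whether lookahead helps below the threshold.

---

# Supplementary Materials

## EC.1 Proof of Theorem 1

Throughout, $o(1)$ refers to $k\to\infty$ with the instance fixed. Write $D_g=\max_{g'}L_{g'}(k)-L_g(k)$ for the deficit of worker $g$, so that $I(k)=\sum_gD_g$. Let $D_g^-$ and $M^-$ be the deficit and the maximum load at iteration $k-1$.

### EC.1.1 Supply and completion noise

Let $\mathcal E_k$ be the event that, before admission at $k$, two distinct prompt sizes each have at least $n$ waiting requests. On this event every slot is filled. Call iteration $k$ *regular* if $\mathcal E_{k-1}\cap\mathcal E_k$ occurs. The pool at $k$ is determined by prompts and earlier decisions, so regularity is $\mathcal F_{k-1}$-measurable.

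**Lemma EC.1 (Supply).** *Under every admissible policy, $\mathbb P(\mathcal E_k)\to1$ and $\sup_k\mathbb E[I(k)^2]<\infty$. Hence $\mathbb E[I(k);\,k\text{ not regular}]=o(1)$.*

*Proof.* Successive occupants of a slot have independent geometric lengths. The number that finish within $k$ iterations is therefore stochastically at most $\operatorname{Bin}(k,p)$. By the law of large numbers, at most $(np+o(1))k$ requests are admitted before $k$, in probability.

For each size $t$, at least $(\rho-o(1))A(k)$ released requests have another size, in probability. By (1), with probability tending to one, more than $sn$ waiting requests lie outside each size class. Some class then has at least $n$ waiting requests. Applying the same bound to that class gives a second one.

The number of requests of age $a$ on a worker is at most $B$ and has mean at most $Bq^a$. Minkowski's inequality gives $\|L_g(k)\|_2\le B\sum_{a\ge0}(s+a)q^{a/2}$. The last assertion follows from Cauchy–Schwarz. ∎

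Let $P_g$ be the set of requests active on worker $g$ at iteration $k-1$. For $i\in P_g$, put $V_i=S_i+k-x_i$. Give $i$ the label $\lambda_i=0$ if it is no longer active at $k$, and otherwise let $\lambda_i$ be its forecast at $k$. Set $\pi_0=p$ and $\pi_j=q\nu_j$ for $1\le j\le H+1$. Define
$$U_{g,j}=\sum_{i\in P_g}V_i\bigl(\mathbf 1\{\lambda_i=j\}-\pi_j\bigr),\qquad U'_{g,j}=\sum_{i\in P_g}\bigl(\mathbf 1\{\lambda_i=j\}-\pi_j\bigr),$$
$$N_g=\sum_{j=0}^H\bigl(|U_{g,j}|+(s+H)|U'_{g,j}|\bigr),\qquad N=\max_gN_g,\qquad\chi=(5N-Bp^2)_+.$$

**Lemma EC.2 (Noise).** *Under every admissible policy and at every iteration, $\mathbb EN_g\le Cs\sqrt B$ and $\mathbb E\chi\le\varepsilon/2$.*

*Proof.* Let $X$ be $U_{g,j}$ or $(s+H)U'_{g,j}$. Consider a request admitted to $g$ at iteration $k-1-a$. Given $\mathcal F_{k-1-a}$, it belongs to $P_g$ with probability $q^a$, and it belongs to $P_g$ with label $j$ with probability $q^a\pi_j$. Its contribution $X_i$ therefore has conditional mean zero. It vanishes outside $P_g$ and satisfies $|X_i|\le s(a+H+2)$.

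For $|\theta|s\le-\frac12\log q$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$\mathbb E[e^{\theta X_i}\mid\mathcal F_{k-1-a}]\le\exp\bigl\{C\theta^2s^2(a+H+2)^2q^{a/2}\bigr\}.$$
At most $B$ requests enter $g$ in one iteration, and their records are conditionally independent. Conditioning successively on $\mathcal F_{k-1},\mathcal F_{k-2},\dots$ yields $\mathbb Ee^{\theta X}\le e^{CBs^2\theta^2}$. Chernoff's inequality and a union bound give
$$\mathbb P(N_g>x)\le C\exp\bigl(-c\min\{x^2/(Bs^2),\,x/s\}\bigr).$$
Integration proves the first bound. For $x\ge Bp^2/5$, we obtain $\mathbb P(N>x)\le CGe^{-cx/s^2}$. Integrating over this range proves the second. ∎

At a regular iteration, $|P_g|=B$ and $\sum_{i\in P_g}V_i=M^-+B-D_g^-$. Thus $c_g=Bp+U'_{g,0}$, and for $0\le t\le s$,
$$a_g+tc_g=q(M^-+B)+tBp-qD_g^-+(tU'_{g,0}-U_{g,0}).\tag{EC.1}$$
The last bracket has absolute value at most $N_g$. Every feasible assignment fills all slots, so
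$$\widehat L_g(k+h)=L_g(k)+hB-\sum_{j=1}^h\sum_{i\in P_g}(V_i+h-f_{h-j})\mathbf 1\{\lambda_i=j\}.$$
Up to a term independent of $g$ and of the assignment, this equals $L_g(k)+Y_{g,h}$, where
$$Y_{g,h}=(\pi_1+\dots+\pi_h)D_g^--\sum_{j=1}^h\bigl[U_{g,j}+(h-f_{h-j})U'_{g,j}\bigr].\tag{EC.2}$$
The array $Y$ does not depend on the current assignment, and
$$Y_{g,0}=0,\qquad -N_g\le Y_{g,h}\le qD_g^-+N_g.\tag{EC.3}$$
Minimizing (4) is therefore equivalent to minimizing
$$\Psi(x)=G\sum_{h=0}^Hw_h\max_g(x_g+Y_{g,h})-\sum_gx_g$$
over feasible load vectors. This function is bounded below and is unchanged by adding a constant to all coordinates. It also satisfies $\Psi(x')\le\Psi(x)+I(x'-x)$.

### EC.1.2 A comparator for the lookahead objective

Under $\mathrm{IO}_H$, define $\Delta_k=\Psi(L(k))-\inf_{\mathbb R^G}\Psi$ at regular iterations, and $\Delta_k=0$ otherwise. At every iteration put $T_k=\sum_g(D_g-Bp)_+$.

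**Lemma EC.3 (Drift).** *At a regular iteration,*
$$\max\{\Delta_k,T_k\}\le qT_{k-1}+(G-1)s+G\chi.$$
*Consequently, $\limsup_k\mathbb E\Delta_k\le(G-1)(s+\varepsilon)/p$.*

*Proof.* Put $\bar d_g=qD_g^-+2N$ and $e_g=qD_g^-+4N-Bp$. Since $Bp=qBp+Bp^2$,
$$\sum_g(e_g)_+\le qT_{k-1}+G\chi.\tag{EC.4}$$

*Truncation.* Let $d'\ge0$ have a zero coordinate, and put $d_g=\min\{d'_g,\bar d_g\}$. By (EC.3), the zero coordinate makes each maximum in $\Psi(-d')$ at least $-N$. Also $Y_{g,h}-\bar d_g\le-N$. Truncation therefore changes no maximum, and
$$\Psi(-d)=\Psi(-d')-\sum_g(d'_g-d_g).\tag{EC.5}$$

*A feasible comparator.* Take any $d$ with $0\le d_g\le\bar d_g$. Let $u<v$ be the two abundant sizes. Using only these sizes, we can independently give each worker any load in
$$\{a_g+uc_g+j(v-u):\ j=0,\dots,c_g\}.$$
Put $z=\max_g(a_g+uc_g+d_g)$, and let $L'_g$ be the largest point of this set that is at most $z-d_g$. By (EC.1) and $v-u\ge1$,
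$$z\le q(M^-+B)+uBp+3N,\qquad z-(a_g+vc_g)\le e_g.$$
Hence $0\le z-d_g-L'_g\le s+(e_g-d_g)_+$, and the difference is zero for a worker attaining $z$. Summing these differences gives $I(L'+d)$. Optimality of the policy now yields
$$\Psi(L(k))\le\Psi(L')\le\Psi(-d)+(G-1)s+\sum_g(e_g-d_g)_+.\tag{EC.6}$$

*The two bounds.* By (EC.5), $\inf\Psi$ is the infimum of $\Psi(-d)$ over $0\le d\le\bar d$. The bound on $\Delta_k$ follows from (EC.4) and (EC.6).

For $T_k$, choose $d_g=\min\{D_g,\bar d_g\}$. Since $\Psi(L(k))=\Psi(-D)$, (EC.5) and (EC.6) imply
$$\sum_g(D_g-d_g)\le(G-1)s+\sum_g(e_g-d_g)_+.$$
Moreover,
$$(d_g-Bp)_++(e_g-d_g)_+\le(e_g)_+.$$
This is immediate if $d_g\le e_g$, and otherwise it follows from $d_g-Bp\le e_g$. Now sum the inequalities $(D_g-Bp)_+\le(D_g-d_g)+(d_g-Bp)_+$ and apply (EC.4).

Finally, $T_k\le I(k)$, so Lemmas EC.1 and EC.2 give
$$\mathbb ET_k\le q\,\mathbb ET_{k-1}+(G-1)(s+\varepsilon)+o(1).$$
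Thus $\limsup_k\mathbb ET_k\le(G-1)(s+\varepsilon)/p$. Substituting into the bound on $\Delta_k$ completes the proof. ∎

### EC.1.3 From the objective to the actual imbalance

**Lemma EC.4 (Near-minimizers).** *At a regular iteration, put $y_g=\max_h|Y_{g,h}|$. Then*
$$(1-G\omega)I(k)\le\Delta_k,\tag{EC.7}$$
$$I(k)\le qI(k-1)+\Bigl(1+\frac2{w_0}\Bigr)\Bigl(\Delta_k+\sum_gN_g\Bigr),\tag{EC.8}$$
$$D_g\ge\min_{1\le h\le H}Y_{g,h}-\frac{\sum_{g'}y_{g'}+\Delta_k}{G\omega}\qquad\text{for every }g.\tag{EC.9}$$

*Proof.* Put $z_h=\max_g(Y_{g,h}-D_g)$. Then $z_0=0$ and
$$\Psi(-D)=I(k)+G\sum_{h\ge1}w_hz_h.$$
Since $z_h\ge\max_gY_{g,h}-I(k)$, we have $\Delta_k\ge\Psi(-D)-\Psi(0)\ge(1-G\omega)I(k)$. This is (EC.7).

For (EC.8), take $t>2\Delta_k/(Gw_0)$ and let $Q=\{g:D_g<t\}$. Lower the coordinates of $-D$ in $Q$ to $-t$. This changes $\Psi$ by at most $|Q|t-Gw_0t$. The change is at least $-\Delta_k$, so $|Q|\ge Gw_0/2$. Some worker in $Q$ therefore has
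$$N_g\le\eta:=\frac2{Gw_0}\sum_{g'}N_{g'}.$$
By (EC.3), $z_h\ge-t-\eta$ for every $h$.

Starting again from $-D$, raise coordinate $g$ by its slack $\sigma_g=\min_h(z_h-Y_{g,h}+D_g)\ge0$. No maximum changes, so $\sum_g\sigma_g\le\Delta_k$. On the other hand,
$$\sigma_g\ge D_g-qD_g^--N_g-t-\eta.$$
Sum over $g$ and let $t\downarrow2\Delta_k/(Gw_0)$.

For (EC.9), the vector $x_g=-\max_hY_{g,h}$ shows that $\inf\Psi\le\sum_gy_g$. For each fixed $g$, we also have $\Psi(-D)\ge G\omega(\min_{h\ge1}Y_{g,h}-D_g)$. Combine these two inequalities. ∎

*Proof of Theorem 1(a) and the upper bound in (b).* Part (a) follows from (EC.7) and Lemmas EC.1 and EC.3.

Write $R=s\sqrt B$. Once $C_0$ exceeds a fixed constant, the hypothesis on $B$ gives $Ge^{-cB/s^2}\le1$. Hence $s+\varepsilon\le Cs^2$, and
$$\limsup_k\mathbb E\Delta_k\le CGs^2\le CGR/\sqrt{C_0},\tag{EC.10}$$
where $C$ does not depend on $C_0$. Taking expectations in (EC.8) gives $\limsup_k\mathbb EI(k)\le CGR$. ∎

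### EC.1.4 Recent admissions force the lower bound

By (EC.3) and the upper bound just proved, there is a constant $C_1$, unaffected by increasing $C_0$, such that
$$\mathbb E\Bigl[\sum_gy_g;\ k\text{ regular}\Bigr]\le C_1GR$$
for all large $k$. At a regular iteration put $\mu_g=\mathbb E[y_g\mid\mathcal F_{k-1}]$.

The *cohort* of worker $g$ is the set of requests admitted to it at iteration $k-1$. Call $g$ *typical* if $k$ is regular, its cohort has at least $Bp/2$ members, and
$$\mu_g\le8C_1R,\qquad\sum_{g'}\mu_{g'}\le8C_1GR.$$
This event belongs to $\mathcal F_{k-1}$. When $k-1$ is regular, the cohort size differs from $Bp$ by at most $N_g/s$, with $N_g$ evaluated at $k-1$. Thus a cohort is too small with probability at most $C/\sqrt B+o(1)$. Markov's inequality shows that the expected number of typical workers is at least $G/2$ for large $C_0$ and $k$.

**Lemma EC.5 (A predicted lead).** *For each $\Lambda>0$ there are $\pi_*>0$ and $B_*$, depending only on $\Lambda,p,H,\gamma,\nu,\delta$, with the following property. If $B\ge B_*$ and $g$ is typical, then*
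$$\mathbb P\bigl(\Lambda R<Y_{g,h}<(\Lambda+1)R\ \text{ for }h=1,\dots,H\ \bigm|\ \mathcal F_{k-1}\bigr)\ge\pi_*.$$

*Proof.* Given $\mathcal F_{k-1}$, only the labels of the cohort are random in (EC.2). They are independent with law $(\pi_j)$.

For a cohort member with prompt $t$, let $\Xi$ be the lower triangular $H\times H$ matrix with entries $\Xi_{h,j}=(t+1+h-f_{h-j})/s$ for $j\le h$. Its entries are at most $H+2$ in absolute value, and $|\det\Xi|\ge\delta^H$ by (3). Its least singular value is therefore at least $c$.

Let $\xi$ equal column $j$ of $\Xi$ when the label is $j\in\{1,\dots,H\}$, and zero otherwise. Comparing two independent labels gives, for every unit vector $x$,
$$\operatorname{Var}\langle x,\xi\rangle\ge\sum_{j=1}^H\pi_0\pi_j\langle x,\Xi_{\cdot,j}\rangle^2\ge c.$$
The vector $(Y_{g,h}/R)_{h=1}^H$ is its conditional mean minus $B^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)$. The sum has between $Bp/2$ and $B$ independent, uniformly bounded terms. Hence the covariance matrix has eigenvalues in $[c,C]$, and the mean lies in $[-8C_1,8C_1]^H$.

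If the lemma failed, there would be a sequence of such conditional laws with $B\to\infty$ and probability tending to zero. Along a subsequence, the means and covariances converge. By the Lindeberg–Feller theorem, the laws converge to a nondegenerate Gaussian. That Gaussian gives positive mass to the open cube $(\Lambda,\Lambda+1)^H$, contradicting the portmanteau theorem. ∎

*Proof of the lower bound in Theorem 1(b).* Let $G_*=\lfloor1/\omega\rfloor+1$. Then $G\ge G_*$ and $G_*\omega>1$. We may therefore choose $\Lambda>0$, independently of $G$, so that
$$\Lambda-\frac{\Lambda+1}{G_*\omega}-\frac{16C_1}\omega\ge1.$$
Let $g$ be typical. Given $\mathcal F_{k-1}$, the event $\sum_{g'\ne g}y_{g'}\le16C_1GR$ has probability at least $1/2$. It is conditionally independent of the event in Lemma EC.5, because different workers have disjoint cohorts.

When both events occur, (EC.9) gives $D_g\ge R-\Delta_k/(G\omega)$. Summing over workers, we obtain for all large $k$
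$$\mathbb EI(k)\ge\frac{\pi_*}4GR-\frac{\mathbb E\Delta_k}\omega.$$
Choose $C_0$ large enough that $B\ge B_*$ and that, by (EC.10), the last term is eventually at most $\pi_*GR/8$. Averaging over $k$ proves the bound. ∎

### EC.1.5 Completion of the comparison

*Proof of Corollary 1.* Each centered variable in (2) has moment generating function at most $e^{C\theta^2}$ for $|\theta|\le c$, with constants now depending on $p$ and $F$. When $\log G\le B$, take $\theta=c\sqrt{\log G/B}$. The exponential bound for a maximum gives
$$\lim_K\overline I_K^{\rm JSQ}\le G\bigl(\theta^{-1}\log G+CB\theta\bigr)\le CG\sqrt{B\log G}.$$
Together with the lower bound quoted after (2), Theorem 1(b) proves (a).

In (b), condition (3) holds with $\delta=1$, and the centered law in (2) does not depend on $s$. All constants are therefore independent of $s$. Theorem 1(b) and the last display give the stated lower bounds.

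It remains to bound an arbitrary admissible policy. Let $\alpha_g$ be the total age on worker $g$, and put $\theta=-\frac12\log q$. A request admitted $a$ iterations ago contributes a factor at most $1+q^ae^{\theta a}=1+q^{a/2}$ to the moment generating function of $\alpha_g$. Successive conditioning, as in Lemma EC.2, gives
$$\mathbb Ee^{\theta\alpha_g}\le e^{B/(1-\sqrt q)}.$$
Hence $\mathbb E\max_g\alpha_g\le C(B+\log G)\le CB$. In a full system, the workers' prompt totals differ by at most $B$, so $I(k)\le G(B+\max_g\alpha_g)$. Lemma EC.1 completes the proof. ∎

## EC.2 Proof of Theorem 2

At a regular iteration, consider a *virtual run* in which the first stage continues until every slot is full. It agrees with the actual run on all but at most $S_{\rm gr}$ slots. Every difference between two final worker loads therefore agrees to within $S_{\rm gr}s$.

The virtual run first reduces all free counts to $c_{\min}=\min_gc_g$. It then performs $c_{\min}$ *rounds*, in each of which every worker receives one request. Two distinct prompt sizes are available before every admission.

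### EC.2.1 BR-0 closes one unit of gap per round

Let $b_j$ be the largest waiting size at the start of round $j$, and let $r_j$ be the range of the loads at that time. The index $c_{\min}+1$ refers to the end of the run. We first show that the maximum load rises by at most $b_j-1$ during round $j$.

Suppose a worker with margin $m$ receives size $t$, while the smallest waiting size is $t_0<t$. The score $b-G(b-m)_+$ decreases strictly for $b\ge m$, so $t_0<m$. Comparing the two scores shows that the maximum rises by
$$(t-m)_+\le(b_j-t_0)/G.\tag{EC.11}$$
If every admission that raises the maximum is of this kind, the total rise is at most $b_j-1$.

Otherwise, consider the last admission of the round that raises the maximum while using the smallest waiting size, say $t_0<b_j$. Immediately afterward, the maximum exceeds its value at the start of the round by at most $t_0$. The smallest waiting size cannot decrease during the run. By (EC.11), the total rise is at most $t_0+(G-1)(b_j-t_0)/G<b_j$. Loads are integers, so the claim follows.

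A worker that starts the round with deficit at least $s$ receives the largest waiting size, which is at least $b_{j+1}$. Every other worker ends the round with deficit at most $2s$. Consequently,
$$r_{j+1}+b_{j+1}\le\max\{3s,\ r_j+b_j-1\}.$$
The final range is thus at most $3s+(r_1-c_{\min})_+$.

Let $r(k)=\max_gD_g$ be the actual range at iteration $k$. By (EC.1) and $s|c_g-Bp|\le N$,
$$r_1\le q\,r(k-1)+4N,\qquad c_{\min}\ge Bp-N.$$
Put $s_0=(3+S_{\rm gr})s\le Bp$. Then
$$(r(k)-s_0)_+\le\bigl(q\,r(k-1)+5N-Bp\bigr)_+\le q\,(r(k-1)-s_0)_++\chi.$$
Lemmas EC.1 and EC.2 give $\limsup_k\mathbb E\,r(k)\le s_0+\varepsilon/p$. Since $I(k)\le(G-1)r(k)$, part (a) follows. ∎

### EC.2.2 BR-H holds back a predicted leader

Let $u<v$ be the two prompt sizes, and let $\ell_g$ be the current load during the virtual run. BR-H omits the growth of new requests. Its projected load at offset $h$ is therefore, up to a common term,
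$$\ell_g+\widetilde Y_{g,h},\qquad\widetilde Y_{g,h}=Y_{g,h}-hU'_{g,0}.$$
Define
$$X_g=-qD_g^-+uU'_{g,0}-U_{g,0},\qquad \kappa=\max_gc_g-c_{\min}+1,$$
$$\Gamma=\min_{g\ne1,\ h\ge1}(\widetilde Y_{1,h}-\widetilde Y_{g,h}).$$
We claim that at a regular iteration,
$$I(k)\ge\min\{X_2-X_1,\ \Gamma-s\kappa-s\}-S_{\rm gr}s.\tag{EC.12}$$

Let $\Phi_g$ be $\ell_g$ plus $u$ times the current number of free slots on $g$. Put $d=\max_g\Phi_g-\Phi_1$. By (EC.1), initially $d\ge X_2-X_1$. At the end of the run, $d$ is the deficit of worker 1. It can decrease only when worker 1 receives size $v$, and then by at most $s$.

Free counts never differ by more than $\kappa$, so $\ell_g-\ell_1\le d+s\kappa$. If $d\le\Gamma-s\kappa$, worker 1 has zero margin at every future offset. Its score (5) is then
$$(1-\beta\omega)b-\beta w_0(b-m_{1,0})_+.$$
This decreases strictly in $b$, so worker 1 receives size $u$. Thus $d$ decreases only from values above $\Gamma-s\kappa$, which proves (EC.12).

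It remains to show that the right side of (EC.12) is often large. Constants may now depend on every parameter except $B$. Take $B$ and then $k$ large, and suppose $\mathbb EI(k-1)\le\sqrt B$.

As in Section EC.1.4, with probability at least $3/4$, iteration $k$ is regular and the cohort of worker 1 has at least $Bp/2$ members. Condition on this event, which belongs to $\mathcal F_{k-1}$. By an $\mathcal F_{k-1}$-measurable rule, select $\lceil Bp/4\rceil$ cohort members with a common prompt size $t$. For $0\le j\le H$, let $Z_j$ be the number of them with label $j$, minus its mean.

The selected requests contribute
$$Z_0\ \text{ to }c_1-Bp,\qquad -(t+1-u)Z_0\ \text{ to }X_1,$$
$$-hZ_0-(t+1+h)\sum_{j=1}^hZ_j\ \text{ to }\widetilde Y_{1,h},$$
and nothing to the other workers. Subtract these contributions from the finitely many variables $c_g-Bp$, $X_g$, and $\widetilde Y_{g,h}$. The remainders are independent of $Z$. By Lemma EC.2, (EC.3), and the assumption on $I(k-1)$, they have expected absolute value $O(\sqrt B)$. Choose $\Lambda_0$ so that, with probability at least $1/2$, all are at most $\Lambda_0\sqrt B$ in absolute value.

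Since $\pi_0,\dots,\pi_{H+1}$ are positive, $Z/\sqrt B$ converges to a nondegenerate Gaussian. For each fixed $\Lambda_1>0$, the event
$$2\Lambda_0+1<Z_0/\sqrt B<2\Lambda_0+2,\qquad Z_j<-\Lambda_1\sqrt B\quad(1\le j\le H)$$
therefore has probability bounded away from zero for large $B$. When it occurs and the remainders are bounded as above,
$$X_2-X_1\ge\sqrt B,\qquad\kappa\le(4\Lambda_0+2)\sqrt B+1,$$
$$\Gamma\ge\bigl[\Lambda_1-H(2\Lambda_0+2)-2\Lambda_0\bigr]\sqrt B.$$
For sufficiently large $\Lambda_1$, (EC.12) gives $I(k)\ge\sqrt B-S_{\rm gr}s$.

We have shown that, for all large $k$, either $\mathbb EI(k-1)>\sqrt B$ or $\mathbb EI(k)\ge c\sqrt B$. Averaging over consecutive pairs of iterations proves part (b). ∎
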